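# When Does the Strong Convergence of Dynamic String-Averaging Depend on the Method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The General Dynamic String-Averaging (GDSA) method of Barshad and Censor converges strongly under regularity assumptions on its output operators. We ask whether strong convergence from every starting point really depends on these operators, or only on the input sets. For finitely many closed convex sets with a common point, it depends only on the sets: the cyclic, simultaneous, string-averaging, remotest-set, extrapolated and randomized projection methods either all have this property or all lack it. For two disjoint sets, all admissible GDSA methods again agree. For three sets without a common point they need not agree, and the weights for which the simultaneous method converges strongly can form any prescribed $G_\delta$ set. The main tool is a necessary and sufficient condition for the strong convergence of GDSA with relaxed proximity operators, valid in the inconsistent case and expressed through one convex function. Two methods with comparable functions reproduce each other's orbits asymptotically, up to bounded perturbations. For general firmly nonexpansive operators, independence of the method fails even in the consistent case.

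## 1 Introduction

String-averaging projection methods go back to Censor, Elfving and Herman [13], and their dynamic version to Censor and Zaslavski [14]. Barshad and Censor [4] extended the scheme to input operators without a common fixed point. Their GDSA method converges weakly if its output operators (the averages of strings) have a common fixed point and form a lim sup-admissible sequence. It converges strongly if the output operators are also approximately shrinking and have a boundedly regular family of fixed point sets. The authors explain that inconsistency obliges them to place assumptions on the output operators instead of the input ones.

This suggests the following question. *If the input sets are fixed, can one projection method converge strongly from every starting point while another does not?*

The literature offers sufficient conditions and counterexamples. Strong convergence is known for subspaces (Halperin [17], Sakai [23]), for quasi-symmetric sets (Borodin and Kopecká [11]), and under regularity assumptions (see [7] and, recently, [5]). Hundal [18] showed that it can fail for alternating projections. Bauschke, Matoušková and Reich [9] derived from his construction a counterexample for averaged projections, and Bauschke and Tung [10] recently found a simpler family of examples. We know of no result which transfers strong convergence between these methods for an arbitrary given family of sets.

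Our answer has four parts.

1. To a GDSA method whose inputs are relaxed proximity operators we attach a convex function, its *potential*. Strong convergence and strong perturbation resilience depend only on the potential up to constant factors (Theorems 4.6 and 4.7). Consistency is not required.
2. For sets with a common point, the methods listed in the abstract are equivalent (Theorem 5.1). For two sets, all admissible GDSA methods are equivalent even without a common point (Theorem 5.3).
3. For three sets without a common point, the good weights of the simultaneous method can form an arbitrary $G_\delta$ set (Theorem 6.2). For instance, the method may converge strongly exactly when $\omega_1/\omega_2$ is irrational. The choice of output operators therefore has to enter any exact criterion in the setting of [4].
4. For general firmly nonexpansive inputs, the weights matter even in the consistent case (Theorem 6.4).

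The closest earlier idea is the asymptotic equivalence of a contraction semigroup and its discretizations, due to Passty [20] and used by Güler [16] for the proximal point algorithm; see the survey [21]. From it we borrow the device of restarting one process at a late iterate of the other. There, both processes approximate the same differential equation, whereas here a change of weights already changes the vector field. We use instead a loosened form of the discrete evolution variational inequality (see [1]), and we interleave two sequences by always advancing the one whose potential is, up to a fixed factor, larger.

Section 2 collects background, and Section 3 contains the interleaving argument. Section 4 treats the GDSA method. Section 5 presents the cases in which the method is irrelevant, and Section 6 those in which it matters. We conclude in Section 7.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space and $\mathbb N=\{0,1,\dots\}$. We use the following notation.

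- $Id$ is the identity, $\operatorname{Fix}T$ is the fixed point set of $T$, and $s_+:=\max\{s,0\}$.
- $P_D$ and $d_D$ are the metric projection onto, and the distance to, a nonempty closed convex set $D$.
- $\mathcal F$ is the class of convex differentiable functions $h:\mathcal H\to\mathbb R$ with a nonexpansive gradient.
- $f\asymp g$ means that $K^{-1}f\le g\le Kf$ on $\mathcal H$ for some $K\ge1$.

By a theorem of Moreau (see [8]), the proximity operators are exactly the operators $Id-\nabla h$ with $h\in\mathcal F$. The choice $h=\frac12d_D^2$ gives $P_D$.

**Theorem 2.1.** *If $\psi\in\mathcal F$ and $u,v\in\mathcal H$, then*
$$\tfrac12\|\nabla\psi(u)-\nabla\psi(v)\|^2\le\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle\le\tfrac12\|u-v\|^2 .$$

**Proof.** See Theorem 18.15 in [8]. ∎

**Theorem 2.2.** *Let $\{x^k\}$ be Fejér monotone with respect to a nonempty closed convex set $D$, that is, $\|x^{k+1}-z\|\le\|x^k-z\|$ for all $z\in D$ and $k\in\mathbb N$. Then it converges strongly to a point of $D$ if and only if $d_D(x^k)\to0$.*

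**Proof.** See Theorem 2.16 in [7]. ∎

**Lemma 2.3.** *Let $\psi\in\mathcal F$ have minimum value $0$. For all $u,v\in\mathcal H$ and $\delta\in(0,1)$:*

*(i) $\|\nabla\psi(u)\|^2\le2\psi(u)$.*

*(ii) $\psi(v)\le2\psi(u)+\|u-v\|^2$.*

*(iii) $\langle\nabla\psi(u),v-u\rangle\le\delta^{-1}\psi(v)-\delta\psi(u)-(1-\delta)\|\nabla\psi(u)\|^2$.*

**Proof.** The left inequality of Theorem 2.1, based at a minimizer, gives (i). The right inequality and (i) give (ii). For (iii), put $g=\nabla\psi(u)$ and $g'=\nabla\psi(v)$. Since $\|g-g'\|^2\ge(1-\delta)\|g\|^2-(\delta^{-1}-1)\|g'\|^2$, the left inequality yields
$$\langle g,v-u\rangle\le\psi(v)+\tfrac12(\delta^{-1}-1)\|g'\|^2-\psi(u)-\tfrac12(1-\delta)\|g\|^2 .$$
Now use $\frac12\|g'\|^2\le\psi(v)$ and $\psi(u)\ge\delta\psi(u)+\frac12(1-\delta)\|g\|^2$. ∎

For $\psi=\frac12d_D^2$ and $\delta=\frac12$, part (iii) gives
$$\langle x-P_Dx,y-x\rangle\le d_D^2(y)-\tfrac34d_D^2(x), \tag{2.1}$$
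$$\|P_Dx-y\|^2\le\|x-y\|^2+2\left(d_D^2(y)-\tfrac14d_D^2(x)\right). \tag{2.2}$$

## 3 Sequences driven by a potential

**Definition 3.1.** A *potential* is a continuous convex function $f:\mathcal H\to[0,\infty)$ whose zero set $Z_f$ is nonempty. A sequence $\{x^k\}$ is *driven by $f$*, with constant $a>0$ and steps $\tau_k\ge0$, if $\liminf_k f(x^k)=0$ and
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\tau_k\left(f(y)-af(x^k)\right)\qquad(y\in\mathcal H,\ k\in\mathbb N). \tag{3.1}$$
The potential $f$ is *strong* if every sequence driven by it converges strongly.

**Remark 3.2.** (a) If $K^{-1}f\le g\le Kf$, then (3.1) holds for $g$ with constant $aK^{-2}$ and steps $K\tau_k$. Thus being strong is invariant under $\asymp$. It is also invariant under translations.

(b) Taking $y=z\in Z_f$ shows that $\{x^k\}$ is Fejér monotone with respect to $Z_f$ and that
$$a\sum_{k\ge n}\tau_kf(x^k)\le\|x^n-z\|^2-\lim_k\|x^k-z\|^2 . \tag{3.2}$$
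In particular, the condition $\liminf_k f(x^k)=0$ is automatic if $\sum_k\tau_k=\infty$.

(c) If $f(x^k)=0$, then taking $y=x^k$ gives $x^{k+1}=x^k$. A strong limit of a driven sequence belongs to $Z_f$.

**Lemma 3.3.** *Let $\{x^k\}$ and $\{y^j\}$ be driven by $f$, with constants $a$ and $b$ and steps $\tau_k$ and $\sigma_j$, respectively. There is a path in $\mathbb N^2$ which starts at $(0,0)$, raises one coordinate by $1$ at each move, is unbounded in both coordinates, and on which*
$$\|x^k-y^j\|^2+\frac b2\sum_{i<j}\sigma_if(y^i)\le\|x^0-y^0\|^2+\frac2b\sum_{i<k}\tau_if(x^i). \tag{3.3}$$

**Proof.** Inequality (3.3) holds at $(0,0)$. At $(k,j)$ we allow

- raising $k$, if $f(x^k)=0$ or $bf(y^j)\le2f(x^k)$;
- raising $j$, if $f(y^j)=0$ or $bf(y^j)\ge2f(x^k)$.

At least one move is always allowed. A move from a zero of $f$ changes neither side of (3.3), by Remark 3.2(c). Otherwise, by (3.1), an allowed raise of $k$ increases the left-hand side by at most $\tau_kf(y^j)\le\frac2b\tau_kf(x^k)$. An allowed raise of $j$ increases it by at most $\sigma_j\left(f(x^k)-\frac b2f(y^j)\right)\le0$. So allowed moves preserve (3.3).

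When both moves are allowed, raise $k$ if $k\le j$, and raise $j$ otherwise. If $k$ were eventually constant, we would have $bf(y^j)>2f(x^k)>0$ for all large $j$, contrary to $\liminf_jf(y^j)=0$. Similarly, $j$ is not eventually constant. ∎

**Theorem 3.4.** *Let $f$ be a potential and $b>0$. Suppose that a method assigns to every starting point in $\mathcal H$ a sequence driven by $f$ with constant $b$. Then all these sequences converge strongly if and only if $f$ is strong.*

**Proof.** Only the "only if" part needs proof. Let $\{x^k\}$ be any sequence driven by $f$, with steps $\tau_k$. Fix $n$, start the given method at $x^n$, and let $\bar y$ be the strong limit of the resulting sequence. Apply Lemma 3.3 to $\{x^{n+k}\}_k$ and this sequence. The path visits every $k$, and $j\to\infty$ along it, so
$$\limsup_k\|x^k-\bar y\|^2\le\frac2b\sum_{i\ge n}\tau_if(x^i).$$
By (3.2), the right-hand side tends to $0$ as $n\to\infty$. Hence $\{x^k\}$ is a Cauchy sequence. ∎

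## 4 A criterion for the strong convergence of the GDSA method

### 4.1 The setting and the potential

The input operators are $U_i:=Id-\alpha_i\nabla h_i$, where $h_i\in\mathcal F$ and $\alpha_i\in(0,2)$ for $i=1,\dots,m$. They need not have a common fixed point.

Fix a positive integer $\mathcal M$. A *string* is a tuple $t=(t(1),\dots,t(q))$ of indices with $1\le q\le\mathcal M$, and $V[t]:=U_{t(q)}\cdots U_{t(1)}$. For each $k$, let $\Omega_k$ be a set of strings with positive weights $\omega_k(t)$ of sum $1$. Put
$$T_k:=\sum_{t\in\Omega_k}\omega_k(t)V[t],\qquad \Sigma:=\bigcup_k\Omega_k,\qquad C:=\bigcap_k\operatorname{Fix}T_k .$$
The set $\Sigma$ is finite. Put also $\rho_0:=\min_i(2-\alpha_i)/\alpha_i$ and $\rho:=\min\{\rho_0/\mathcal M,1\}$.

**Algorithm 4.1** (GDSA, [4, Algorithm 4.5]). *Given $\varepsilon>0$, numbers $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$ and $x^0\in\mathcal H$, set*
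$$x^{k+1}:=R_k(x^k),\qquad R_k:=Id+\lambda_k(T_k-Id).$$

We call such a sequence an *orbit*, and we also consider orbits started at a later time $n$. A *perturbed orbit* satisfies $w^{k+1}=R_k(w^k+p^k)$ with $\sum_k\|p^k\|<\infty$. These are the bounded perturbations of [4]. Each $R_k$ is nonexpansive by [4, Lemma 4.7], whose proof also applies to strings of unequal lengths.

Suppose that $z\in C$. For $t\in\Sigma$, follow $z$ along the string by putting $z_{t,0}:=z$ and $z_{t,j}:=U_{t(j)}(z_{t,j-1})$. Define
$$\psi_{t,j}(u):=h_{t(j)}(z_{t,j-1}+u)-h_{t(j)}(z_{t,j-1})-\langle\nabla h_{t(j)}(z_{t,j-1}),u\rangle,$$
$$\Psi_t(x):=\sum_j\psi_{t,j}(x-z),\qquad\Psi:=\sum_{t\in\Sigma}\Psi_t .$$
Each $\psi_{t,j}$ belongs to $\mathcal F$ and attains its minimum value $0$ at the origin. We call $\Psi$ the *potential of the method*. It is built from a fixed point, so it does not conflict with the absence of a variational characterization of projection cycles proved in [3].

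**Definition 4.2.** The method is *admissible* if there are $z\in C$, an integer $L\ge1$ and $\eta>0$ such that
$$\sum_{n=k}^{k+L-1}\sum_{t\in\Omega_n}\omega_n(t)\Psi_t\ge\eta\Psi\qquad(k\in\mathbb N). \tag{4.1}$$

**Remark 4.3.** In [4] it is assumed that $C\ne\emptyset$ and that $\{T_k\}$ is lim sup-admissible: each operator of the sequence recurs with bounded gaps, where the bound may depend on the operator. This case is covered. Indeed, for each such operator $T$, average finitely many of its representations $(\Omega_k,\omega_k)$ so that every string ever used for $T$ has positive weight, and use this representation at every occurrence of $T$. Neither the algorithm nor $\Sigma$ changes. Each of the finitely many strings then recurs with bounded gaps with some fixed positive weight, which gives (4.1).

### 4.2 The criterion and the comparison of two methods

**Lemma 4.4.** *Let $z\in C$. There are $K,c>0$ such that, for all $k\in\mathbb N$ and $x,y\in\mathcal H$,*
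$$\|R_kx-y\|^2\le\|x-y\|^2+K\Psi(y)-c\Big(\sum_{t\in\Omega_k}\omega_k(t)\Psi_t(x)+\|R_kx-x\|^2\Big). \tag{4.2}$$

**Proof.** Let $\alpha:=\min_i\alpha_i$. Choose $\delta\in(0,1)$ so small that $r:=\rho_0-2\delta/\alpha$ satisfies $r>0$ and $r/\mathcal M\ge\rho-\varepsilon/2$.

Fix $t\in\Sigma$ of length $q$. Put $v:=y-z$, $u_0:=x-z$ and $u_j:=U_{t(j)}\cdots U_{t(1)}x-z_{t,j}$. Then
$$u_j=u_{j-1}-\alpha_{t(j)}\nabla\psi_{t,j}(u_{j-1}). \tag{4.3}$$
Expanding the square and using Lemma 2.3(iii), we get
$$\|u_j-v\|^2\le\|u_{j-1}-v\|^2+4\delta^{-1}\psi_{t,j}(v)-2\alpha\delta\,\psi_{t,j}(u_{j-1})-r\|u_j-u_{j-1}\|^2 . \tag{4.4}$$
Let $s:=\sum_j\psi_{t,j}(u_{j-1})$. By (4.3), Lemma 2.3(i) and the Cauchy–Schwarz inequality, $\|u_j-u_0\|^2\le8\mathcal Ms$ for all $j$. Lemma 2.3(ii) then gives $\Psi_t(x)\le2s+8\mathcal M^2s\le10\mathcal M^2s$. Summing (4.4) over $j$, with $c_1:=\alpha\delta/(5\mathcal M^2)$, we obtain
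$$\|u_q-v\|^2+\frac r{\mathcal M}\|u_q-u_0\|^2\le\|x-y\|^2+4\delta^{-1}\Psi(y)-c_1\Psi_t(x).$$
The left-hand side is convex in $u_q=V[t]x-V[t]z$. Since $T_kz=z$, the $\omega_k$-average of these vectors is $T_kx-z$. Therefore
$$\|T_kx-y\|^2+\frac r{\mathcal M}\|T_kx-x\|^2\le\|x-y\|^2+4\delta^{-1}\Psi(y)-c_1\sum_{t\in\Omega_k}\omega_k(t)\Psi_t(x).$$
Insert this into the identity
$$\|R_kx-y\|^2=(1-\lambda_k)\|x-y\|^2+\lambda_k\|T_kx-y\|^2-\lambda_k(1-\lambda_k)\|T_kx-x\|^2 .$$
Since $\varepsilon\le\lambda_k\le2$ and $1+r/\mathcal M-\lambda_k\ge\varepsilon/2$, we obtain (4.2) with $K=8/\delta$ and $c=\varepsilon\min\{c_1,\frac14\}$. ∎

**Lemma 4.5.** *Let the method be admissible. There are $a,\tau>0$ such that every orbit, whatever its starting time, satisfies*
$$\|x^{k+L}-y\|^2\le\|x^k-y\|^2+\tau\left(\Psi(y)-a\Psi(x^k)\right)\qquad(y\in\mathcal H), \tag{4.5}$$
$$\|x^{k+l}-x^k\|^2\le\tau\Psi(x^k)\qquad(0\le l\le L). \tag{4.6}$$
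*Moreover, $Z_\Psi=C$, and the functions $\Psi_t$ do not depend on the choice of $z\in C$.*

**Proof.** Put $\tau:=KL$. Summing (4.2) with $y=x^k$ gives (4.6). Next, let
$$\Gamma:=\sum_{n=k}^{k+L-1}\Big(\sum_{t\in\Omega_n}\omega_n(t)\Psi_t(x^n)+\|x^{n+1}-x^n\|^2\Big).$$
For $k\le n<k+L$ we have $\|x^n-x^k\|^2\le L\Gamma$, so $\Psi_t(x^k)\le2\Psi_t(x^n)+\mathcal ML\Gamma$ by Lemma 2.3(ii). By (4.1), $\eta\Psi(x^k)\le(2+\mathcal ML^2)\Gamma$. Summing (4.2) over these $L$ steps now gives (4.5).

If $x\in C$, then (4.5) for the constant orbit and $y=z$ gives $\Psi(x)=0$. Conversely, if $\Psi(x)=0$, then every $\psi_{t,j}$ and its gradient vanish at $x-z$. By (4.3), $u_j=x-z$ along every string, so $T_kx=x$ for all $k$.

Finally, replacing $z$ by such an $x$ translates every $z_{t,j}$ by $x-z$. It therefore replaces $\psi_{t,j}$ by $\psi_{t,j}(x-z+\cdot)$ and leaves $\Psi_t$ unchanged. ∎

**Theorem 4.6.** *For an admissible GDSA method, the following assertions are equivalent:*

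*(i) The orbit of every $x^0\in\mathcal H$ converges strongly.*

*(ii) Every perturbed orbit converges strongly to a point of $C$.*

*(iii) The potential $\Psi$ is strong.*

**Proof.** Consider an orbit started at time $n$. By (4.5) and Remark 3.2(b), the sequence $\{x^{n+kL}\}_k$ is driven by $\Psi$ with constant $a$, and $\Psi(x^{n+kL})\to0$. By (4.6), it converges strongly if and only if the whole orbit does. Theorem 3.4 thus shows that (i) and (iii) are equivalent. We also see that, under (iii), orbits with any starting time converge strongly to points of $C$.

Assume (iii), let $\{w^k\}$ be a perturbed orbit, and put $\epsilon_n:=\sum_{k\ge n}\|p^k\|$. By nonexpansiveness, the orbit $\{x^k\}_{k\ge n}$ started at $x^n=w^n$ satisfies
$$\|w^k-x^k\|\le\epsilon_n\qquad(k\ge n). \tag{4.7}$$
Since $\epsilon_n\to0$ and $C$ is closed, (ii) follows. This last step is the argument of [12]. Clearly, (ii) implies (i). ∎

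The next theorem compares the orbits themselves, whether or not they converge strongly.

**Theorem 4.7.** *Consider two admissible GDSA methods, possibly with different inputs, whose potentials satisfy $\Psi\asymp\Psi'$. Let $z\in Z_\Psi$.*

*(i) There is $K_0>0$ such that orbits $\{x^k\}$ and $\{y^k\}$ of the two methods, started at the same time $n$ from the same point, satisfy*
$$\sup_{k\ge n}\|x^k-y^k\|^2\le K_0\Big(\|x^n-z\|^2-\lim_k\|x^k-z\|^2\Big).$$

*(ii) For every perturbed orbit $\{w^k\}$ of the first method there is a perturbed orbit $\{\tilde w^k\}$ of the second with $\tilde w^0=w^0$ and $\|w^k-\tilde w^k\|\to0$.*

**Proof.** (i) After enlarging $L$ and $\tau$ and decreasing $a$, both methods satisfy (4.5) and (4.6) with the same $\Psi,L,\tau,a$. Put
$$X_k:=x^{n+kL},\quad Y_k:=y^{n+kL},\quad E:=\tau\sum_k\Psi(X_k),\quad E':=\tau\sum_k\Psi(Y_k).$$
Lemma 3.3 gives $E'\le4a^{-2}E$. Two applications of (4.5) give
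$$\|X_{k+1}-Y_{k+1}\|^2\le\|X_k-Y_k\|^2+\tau\Psi(Y_k)+\tau\Psi(X_{k+1}),$$
so $\|X_k-Y_k\|^2\le E+E'$. By (4.6), $\|x^k-y^k\|\le\sqrt E+\sqrt{E+E'}+\sqrt{E'}$ for all $k\ge n$. It remains to bound $E$ by (3.2).

(ii) The sequence $\|w^k-z\|+\epsilon_k$ is nonincreasing, so $\|w^k-z\|$ has a limit $\ell$. By (4.7) and (i), the orbit of the second method started at $w^n$ at time $n$ stays within
$$\delta_n:=\epsilon_n+K_0^{1/2}\left(\|w^n-z\|^2-(\ell-\epsilon_n)_+^2\right)^{1/2}$$
of $\{w^k\}_{k\ge n}$, and $\delta_n\to0$. Choose $0=n_0<n_1<\cdots$ with $\sum_l\delta_{n_l}<\infty$. Run the second method from $w^0$, and at each time $n_l$ with $l\ge1$ perturb the current iterate to $w^{n_l}$. This perturbation has norm at most $\delta_{n_{l-1}}$, and $\|w^k-\tilde w^k\|\le\delta_{n_l}$ for $n_l<k\le n_{l+1}$. ∎

**Remark 4.8.** (a) The potential is determined by the inputs, the set $\Sigma$ and one point of $C$. Hence, among admissible methods, strong convergence depends neither on the order in which the output operators are used nor on the relaxations $\lambda_k$.

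(b) The strong resilience in [4, Theorem 4.8(iv)] is deduced from a theorem which requires convergence of the method restarted at every time. Theorem 4.6 shows that, for our inputs, convergence from time $0$ suffices.

(c) The superiorized version of GDSA [4, Algorithm 5.1] generates perturbed orbits. Thus the strong convergence assumed in the theorems of alternatives [4, Theorem 5.4] and [6, Theorem 3.2] holds for every objective function whenever $\Psi$ is strong.

## 5 Cases in which the method is irrelevant

### 5.1 Sets with a common point

**Theorem 5.1.** *Let $C_1,\dots,C_m$ be closed convex sets with nonempty intersection $D$. Let $\omega_1,\dots,\omega_m$ be positive weights of sum $1$, and put*
$$f:=\sum_i\omega_id_{C_i}^2,\qquad g:=\max_id_{C_i},\qquad S:=\sum_i\omega_iP_{C_i}.$$
*If one of the following methods converges strongly from every starting point, then all of them do. This happens if and only if $\sum_id_{C_i}^2$ is strong.*

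*(a) Any GDSA method with inputs $Id+\alpha_i(P_{C_i}-Id)$, $\alpha_i\in(0,2)$, for which there are $L$ and $\eta_0>0$ such that, in any $L$ consecutive steps, each index occurs in a string of weight at least $\eta_0$. This includes the cyclic, almost cyclic and simultaneous methods.*

*(b) The remotest-set method: $x^{k+1}=P_{C_i}x^k$ for an index $i$ with $d_{C_i}(x^k)=g(x^k)$.*

*(c) The extrapolated parallel method of Pierra [22]: $x^{k+1}=x^k+\lambda_k(Sx^k-x^k)$, where $\lambda_k=f(x^k)/\|Sx^k-x^k\|^2$ if $x^k\notin D$, and $\lambda_k=1$ otherwise.*

*(d) The method in which $x^{k+1}$ is the projection of $x^k$ onto $\{y: g(y)\le g(x^k)/2\}$.*

*(e) The randomized method $X^{k+1}=P_{C_{i_k}}X^k$, where the $i_k$ are independent with distribution $\omega$, and convergence is meant almost surely.*

**Proof.** We have $f\asymp g^2\asymp\sum_id_{C_i}^2$. We show that each method converges strongly from every starting point exactly when these potentials are strong.

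(a) Take $z\in D$. Then $z_{t,j}=z$ and $\Psi_t=\frac12\sum_jd^2_{C_{t(j)}}$. So $\Psi\asymp f$ and (4.1) holds. Apply Theorem 4.6.

For (b), (c) and (d), by Theorem 3.4 it suffices to show that the orbits are driven by $f$ or $g^2$ with constant $\frac14$.

(b) By (2.2), inequality (3.1) holds for $g^2$ with $\tau_k=2$.

(c) By (2.1), $\langle x-Sx,y-x\rangle\le f(y)-\frac34f(x)$. Taking $y\in D$ shows that $Sx\ne x$ outside $D$. Convexity gives $\lambda_k\ge1$. Expanding the square gives (3.1) for $f$ with $\tau_k=2\lambda_k$.

(d) If $g(x^k)>0$, then $g(x^{k+1})=g(x^k)/2$. By Slater's condition, $x^k-x^{k+1}\in\mu_k\,\partial(g^2)(x^{k+1})$ for some $\mu_k\ge0$. Hence
$$\|x^{k+1}-y\|^2-\|x^k-y\|^2\le2\langle x^k-x^{k+1},y-x^{k+1}\rangle\le2\mu_k\left(g^2(y)-\tfrac14g^2(x^k)\right).$$
If $g(x^k)=0$, take $\mu_k=0$. In either case $g(x^k)\to0$.

(e) Fix $n$ and put $Y^j:=S^j(X^n)$. Regard $\{X^{n+k}\}_k$ and $\{Y^j\}_j$ as sequences of square-integrable random vectors, with the potential $\mathbb Ef$. By (2.2), both satisfy (3.1) with constant $\frac14$ and steps $2$ whenever the test point is a constant or a term of the other sequence. Here we use the independence of $i_{n+k}$ from $(X^{n+k},Y^j)$.

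It follows that $\mathbb Ef$ is summable along both sequences. Each of them is also stationary once $\mathbb Ef$ vanishes. The proof of Lemma 3.3 uses nothing more, so it applies in either order. The function $\mathcal D(X):=(\mathbb E\,d_D^2(X))^{1/2}$ is $1$-Lipschitz and nonincreasing along both sequences. Therefore
$$\Big|\lim_k\mathcal D(X^k)-\lim_j\mathcal D(Y^j)\Big|^2\le16\min\Big\{\sum_{k\ge n}\mathbb Ef(X^k),\ \sum_{j}\mathbb Ef(Y^j)\Big\}. \tag{5.1}$$

Suppose that $f$ is strong. Then $\mathcal D(Y^j)\to0$ by (a), since $X^n$ takes finitely many values. Letting $n\to\infty$ in (5.1) gives $\mathcal D(X^k)\to0$. The nonincreasing sequence $d_D(X^k)$ thus tends to $0$ almost surely, and Theorem 2.2 applies.

Conversely, suppose that (e) converges strongly almost surely from every starting point. The limit lies in $D$, because $\sum_k f(X^k)<\infty$ almost surely. So $\mathcal D(X^k)\to0$ by bounded convergence. For $n=0$ and $X^0=S^Nx$, inequality (5.1) gives
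$$\lim_jd_D^2(S^jx)\le16\sum_{j\ge N}f(S^jx).$$
Letting $N\to\infty$, we see from Theorem 2.2 that every orbit of $S$ converges strongly. By (a), $f$ is strong. ∎

**Remark 5.2.** For subspaces, the powers of $S$ converge strongly by the spectral theorem, so Theorem 5.1 contains the theorems of Halperin [17] and Sakai [23]. The recurrence condition in (a) cannot simply be omitted, since a product of projections onto three subspaces can diverge in norm [19].

### 5.2 Two sets

**Theorem 5.3.** *Let $A$ and $B$ be nonempty closed convex sets, possibly disjoint. Consider an admissible GDSA method with inputs $P_A$ and $P_B$, both of which occur in $\Sigma$. It converges strongly from every starting point if and only if $\{(P_AP_B)^kx\}$ converges strongly for every $x$.*

**Proof.** Let $z\in C$. Averaging finitely many of the equations $T_kz=z$, we obtain
$$z=\sum_{t\in\Sigma}\bar\omega(t)V[t]z,\qquad\text{with all }\bar\omega(t)>0. \tag{5.2}$$
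Put $a:=P_Az$ and $b:=P_Bz$. We claim that $z\in[a,b]$ and $\|a-b\|=\operatorname{dist}(A,B)$. Recall from [15] that $p\in A$ and $p'\in B$ realize this distance if and only if $p=P_Ap'$ and $p'=P_Bp$.

The convex function $\varphi:=d_A+d_B$ is increased by neither projection. By (5.2), it therefore has the value $\varphi(z)$ at every $z_{t,j}$.

Suppose first that some string uses both sets. Up to interchanging them, there are consecutive points $p\in A$ and $p'=P_Bp$ among the $z_{t,j}$. Then $\|p-p'\|=\varphi(p)=\varphi(p')=d_A(p')$, so $p=P_Ap'$. Thus $\varphi(z)=\operatorname{dist}(A,B)$. The claim follows from $\operatorname{dist}(A,B)\le\|a-b\|\le\varphi(z)$.

If no string uses both sets, then (5.2) reads $z=(1-s)a+sb$ with $0<s<1$. Hence $b=a+s^{-1}(z-a)$, which gives $P_Ab=a$. Similarly $P_Ba=b$, and the claim follows again.

Put $v:=b-a$. On $[a,b]$ we have $P_A\equiv a$ and $P_B\equiv b$, so all $z_{t,j}$ lie in $[a,b]$. A step with $P_A$ starts at some $a+sv$, $s\in[0,1]$, and has displacement $-sv$. A step with $P_B$ starts at some $b-sv$ and has displacement $sv$. The corresponding functions $\psi_{t,j}$ are
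$$\psi^A_s(u)=\min_{p\in A-a}\left(\tfrac12\|u-p\|^2-s\langle v,p\rangle\right),\qquad\psi^B_s(u)=\min_{p\in B-b}\left(\tfrac12\|u-p\|^2+s\langle v,p\rangle\right).$$
In each minimum both summands are nonnegative. So $s\psi_1^A\le\psi_s^A\le\psi_1^A$, and likewise for $B$.

If $v=0$, we may take $s=1$ at every step. If $v\ne0$, then $z\notin A\cap B$, so some displacement is nonzero. By (5.2), the weighted sum of all displacements vanishes, so each of the two sets has a step with $s>0$. In both cases
$$\Psi(z+\cdot)\asymp\psi^A_1+\psi^B_1 .$$
The right-hand side is a translate of the potential of the method $T_k\equiv P_AP_B$, computed at its fixed point $a$. Apply Remark 3.2(a) and Theorem 4.6. ∎

## 6 Cases in which the method matters

### 6.1 A potential which is not strong

The failure of strong convergence for gradient flows and for alternating projections is due to Baillon [2] and Hundal [18]. We need an explicit example, and we use their path through successive coordinate planes. By Theorem 3.4, no orbit of an actual algorithm has to be computed.

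**Example 6.1.** Let $\{e_n\}_{n\ge1}$ be the standard basis of $\ell_2$. Put $N_1:=0$, $N_{n+1}:=N_n+2n^2$ and $\theta_n:=\pi/(4n^2)$, so that $N_n\sim2n^3/3$. Let $x^0:=e_1$. For $N_n\le k<N_{n+1}$, put $\phi_k:=(k+1-N_n)\theta_n$, and let $x^{k+1}$ be the projection of $x^k$ onto the line spanned by $\cos\phi_k\,e_n+\sin\phi_k\,e_{n+1}$. Then
$$x^k-x^{k+1}=\gamma_k\nu_k,\qquad\gamma_k:=\|x^k\|\sin\theta_n,\qquad\nu_k:=\sin\phi_k\,e_n-\cos\phi_k\,e_{n+1}.$$
The numbers $\gamma_k$ decrease. We have $\langle\nu_k,x^j\rangle\le0$ for $j>k$, with equality for $j=k+1$. Also $x^k\rightharpoonup0$, while $\|x^k\|$ decreases to $r_\infty:=\prod_n(\cos\theta_n)^{2n^2}>0$.

Let $\Lambda$ be the diagonal operator with $\Lambda e_n:=\mu_ne_n$, where $\mu_n:=2^{-2N_n/3}$. Define
$$h(x):=\sum_{k\ge0}2^{-k-2}\langle\nu_k,x\rangle_+^2,\qquad f_0(x):=h(x)+\|\Lambda x\|^2 .$$
Then $h\in\mathcal F$, and $f_0$ vanishes only at $0$. For $k\ge j$ we have $\langle\nu_k,x^j\rangle\le\|x^j-x^{k+1}\|\le(k+1-j)\gamma_j$. Summation gives $h(x^j)\le3\cdot2^{-j}\gamma_j^2$. For $N_n\le j<N_{n+1}$,
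$$2^j\gamma_j^{-2}\|\Lambda x^j\|^2\le2^{2n^2-N_n/3}(r_\infty\sin\theta_n)^{-2},$$
which is bounded in $n$. Thus $f_0(x^k)\le K2^{-k}\gamma_k^2$ for some $K$. For every $y$,
$$\begin{aligned}\|x^{k+1}-y\|^2-\|x^k-y\|^2&=2\gamma_k\langle\nu_k,y\rangle-\gamma_k^2\le2\langle\nu_k,y\rangle_+^2-\tfrac12\gamma_k^2\\&\le2^{k+3}\left(f_0(y)-(16K)^{-1}f_0(x^k)\right).\end{aligned}$$
So $\{x^k\}$ is driven by $f_0$, and $f_0$ is not strong.

The function $\sqrt{f_0}$ is sublinear and Lipschitz. In $\mathcal H_0:=\ell_2\times\mathbb R$, consider the closed convex cones
$$A:=\{(x,s):s\ge\sqrt{f_0(x)}\},\qquad B:=\ell_2\times\{0\}. \tag{6.1}$$
Then $A\cap B=\{0\}$ and $d_A(x,s)\asymp(\sqrt{f_0(x)}-s)_+$. Hence $(d_A^2+d_B^2)(x,s)\asymp f_0(x)+s^2$. This potential drives $\{(x^k,0)\}$, so it is not strong either.

### 6.2 Three sets without a common point

Let $\Delta:=\{\omega\in(0,1)^3:\omega_1+\omega_2+\omega_3=1\}$.

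**Theorem 6.2.** *For a set $G\subset\Delta$, the following assertions are equivalent:*

*(i) $G$ is a $G_\delta$ set.*

*(ii) There are nonempty closed convex sets $C_1,C_2,C_3\subset\ell_2$, with empty intersection, such that $S_\omega:=\sum_i\omega_iP_{C_i}$ has a unique fixed point $z_\omega$ for each $\omega\in\Delta$, the map $\omega\mapsto z_\omega$ is norm continuous, and*
$$G=\{\omega\in\Delta:\ \{S_\omega^kw\}\text{ converges strongly for every }w\}.$$

**Proof.** Assume (ii), and let $\{w_p\}$ be a dense sequence. Since $S_\omega$ is nonexpansive,
$$G=\bigcap_{p}\bigcap_{l\ge1}\bigcup_k\{\omega:\|S_\omega^kw_p-z_\omega\|<1/l\}.$$
The innermost sets are open, which proves (i).

Now assume (i). We work in $\mathbb R^3\times\mathcal H_0$, which is isometric to $\ell_2$.

*Step 1: a contact point which determines the weights.* In $\mathbb R^3$, let $D_1$ be the closed unit ball, $D_2:=\{(2,0,2)\}$ and $D_3:=\{(0,2)\}\times\mathbb R$. The operator $\sum_i\omega_iP_{D_i}$ is a contraction with constant $1-\omega_2$. So it has a unique fixed point $\xi=\xi_\omega$, which is continuous in $\omega$. Put $\sigma:=\omega_1(1-1/\max\{1,\|\xi\|\})$. The fixed point equation gives
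$$\xi=\Big(\frac{2\omega_2}{\sigma+\omega_2+\omega_3},\ \frac{2\omega_3}{\sigma+\omega_2+\omega_3},\ \frac{2\omega_2}{\sigma+\omega_2}\Big).$$
If $\|\xi\|\le1$, then $\sigma=0$ and $\xi_3=2$, which is absurd. Hence $\|\xi\|>1$.

The continuous map $c(\omega):=\xi/\|\xi\|$ is injective. Indeed, $c(\omega)$ determines $\xi_1/\xi_2=\omega_2/\omega_3$ and $\xi_3/\xi_1=1+\omega_3/(\sigma+\omega_2)$. It therefore determines the ratios $\sigma:\omega_2:\omega_3$, then $\xi$, then $\sigma/\omega_1$, and finally $\omega$.

*Step 2: the sets.* Write $\Delta\setminus G=\bigcup_{n\ge1}E_n$ with $E_n$ compact. On the unit sphere define $r:=\sum_n2^{-n}\mathbf 1_{c(E_n)}$. This function is upper semicontinuous, and $r(c(\omega))=0$ if and only if $\omega\in G$. The set
$$Q:=\operatorname{conv}\{(u,s)\in\mathbb R^3\times\mathbb R:\|u\|=1,\ |s|\le r(u)\}$$
is compact and symmetric in $s$. Unit vectors are extreme points of $D_1$. So, for $\|u\|=1$, we have $(u,s)\in Q$ if and only if $|s|\le r(u)$. With $A$ and $B$ from (6.1), put
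$$C_1:=\{(u,y):(u,\|y\|)\in Q\},\qquad C_2:=D_2\times A,\qquad C_3:=D_3\times B .$$
These sets are closed and convex, and $C_2\cap C_3=\emptyset$.

If $\|y\|\le r(c(\omega))$, then the projection $(c(\omega),y)$ of $(\xi_\omega,y)$ onto $D_1\times\mathcal H_0$ lies in the smaller set $C_1$. For such $y$, therefore,
$$S_\omega(\xi_\omega,y)=\left(\xi_\omega,\ \omega_1y+\omega_2P_Ay+\omega_3P_By\right). \tag{6.2}$$
In particular, $z_\omega:=(\xi_\omega,0)$ is a fixed point. The operators $F_i:=Id-P_{C_i}$ are firmly nonexpansive, so
$$\sum_i\omega_i\|F_iw-F_iz_\omega\|^2\le\langle w-S_\omega w,w-z_\omega\rangle . \tag{6.3}$$
If $w=(u,y)$ is fixed, then the terms $i=2,3$ give $u=\xi_\omega$ and $y\in A\cap B=\{0\}$. Thus the fixed point is unique.

*Step 3: $\omega\notin G$.* The second component of (6.2) is a simultaneous projection operator for the sets $\mathcal H_0,A,B$. By Theorem 5.1 and Example 6.1, it has an orbit which does not converge strongly. This operator is positively homogeneous and does not increase norms, so we can scale that orbit into the ball of radius $r(c(\omega))>0$. By (6.2), we obtain an orbit of $S_\omega$ which does not converge strongly.

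*Step 4: $\omega\in G$.* Let $w^k=(u^k,y^k)$ be an orbit of $S_\omega$. Since $S_\omega$ is firmly nonexpansive and has a fixed point, the orbit is bounded and $w^k-S_\omega w^k\to0$. By (6.3), $F_iw^k\to F_iz_\omega$ for each $i$. For $i=2$ this gives $u^k\to\xi_\omega$. Writing $P_{C_1}w^k=(c^k,q^k)$, we then get from $i=1$ that $c^k\to c(\omega)$ and $y^k-q^k\to0$. Since $Q$ is compact and $r(c(\omega))=0$, we have $\|q^k\|\to0$. Hence $w^k\to z_\omega$. ∎

**Remark 6.3.** The order within a string can matter as well. In Step 2, take $D_2=\{2e\}$, $D_3=\{-2e\}$ and $r=\mathbf 1_{\{e\}}$ for a unit vector $e$. Then $P_{C_2}P_{C_3}P_{C_1}$ maps $(2e,y)$ to $(2e,P_AP_By)$ for $\|y\|\le1$, so one of its orbits fails to converge strongly.

On the other hand, $T:=P_{C_3}P_{C_2}P_{C_1}$ fixes $z:=(-2e,0)$, all its values have first component $-2e$, and
$$\|Tw-z\|^2\le\|w-z\|^2-\|F_1w-F_1z\|^2 .$$
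So $F_1w^k\to F_1z$ along every orbit of $T$, and $w^k\to z$ as in Step 4.

### 6.3 General firmly nonexpansive inputs

**Theorem 6.4.** *There are firmly nonexpansive operators $U_1,U_2,U_3$ on $\ell_2\times\ell_2$, with a common fixed point, such that for $\omega\in\Delta$ the iterates of $\sum_i\omega_iU_i$ converge strongly from every starting point if and only if $\omega_1\ne\omega_2$.*

**Proof.** Take $h$ and $\Lambda$ from Example 6.1, and define
$$W_\pm(x,y):=(\Lambda^2x\pm\Lambda y,\ \Lambda y\mp\Lambda x).$$
Since $0\le\Lambda\le Id$, every $w=(x,y)$ satisfies
$$\|W_\pm w\|^2\le4\left(\|\Lambda x\|^2+\|\Lambda y\|^2\right)\le4\langle W_\pm w,w\rangle .$$
Hence the operators
$$U_1:=Id-\tfrac14W_+,\qquad U_2:=Id-\tfrac14W_-,\qquad U_3(x,y):=(x-\nabla h(x),y)$$
are firmly nonexpansive, and they fix $0$. Every orbit $w^k=(x^k,y^k)$ of $\sum_i\omega_iU_i$ is therefore bounded and weakly convergent (see [8, Chapter 5]). Put $s:=(\omega_1+\omega_2)/4$ and $\beta:=(\omega_1-\omega_2)/4$.

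Suppose that $\beta=0$. Then $\ell_2\times\{0\}$ is invariant, and the operator acts on it as $Id-\nabla\tilde h$, where $\tilde h:=\frac s2\|\Lambda\cdot\|^2+\omega_3h\in\mathcal F$. This is a GDSA method with one input and potential $\tilde h\asymp f_0$. By Theorem 4.6, some orbit does not converge strongly.

Suppose that $\beta\ne0$. The pair $w_n^k\in\mathbb R^2$ of $n$-th coordinates of $x^k$ and $y^k$ satisfies
$$w_n^{k+1}=M_nw_n^k-\omega_3\left(\langle\nabla h(x^k),e_n\rangle,0\right),$$
where
$$M_n=I-\mu_nJ-\mu_n^2\begin{pmatrix}s&0\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}0&\beta\\-\beta&s\end{pmatrix}.$$
The matrix $J$ has positive trace and determinant, so its eigenvalues have positive real parts. By Lyapunov's theorem, there are an inner product on $\mathbb R^2$ and $\kappa>0$ such that $\langle Ju,u\rangle_*\ge2\kappa|u|_*^2$ for all $u$. Thus $|M_n|_*\le1-\kappa\mu_n$ for all large $n$.

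For $n\ge2$ we have $\langle\nu_j,e_n\rangle=0$ whenever $j<N_{n-1}$, so $|\langle\nabla h(x),e_n\rangle|\le2^{-N_{n-1}}\|x\|$. Summing a geometric series, we find a constant $K$, depending on the orbit, such that for all large $n$,
$$\sup_k|w_n^k|_*\le|w_n^0|_*+K2^{-N_{n-1}}\mu_n^{-1}=|w_n^0|_*+K2^{2(n-1)^2-N_n/3}.$$
The right-hand side is square-summable in $n$. The orbit is therefore relatively compact, and since it converges weakly, it converges strongly. ∎

## 7 Conclusion

For relaxed proximity operators, the strong convergence and strong perturbation resilience of an admissible GDSA method are decided by one convex function, which needs to be known only up to constant factors. For projections onto sets with a common point, and onto two arbitrary sets, this function is determined by the sets up to such factors and translation. No admissible choice of strings, weights or relaxations can then create or destroy strong convergence from every starting point. With three sets without a common point, or with general firmly nonexpansive inputs, the choice of weights alone can do both.
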